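\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The bipartite unconstrained 0-1 quadratic programming problem: a short proof for cost matrices of fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Punnen, Sripratak and Karapetyan proved that the bipartite unconstrained 0-1 quadratic programming problem (BQP01) with an $m\times n$ cost matrix of rank $p$ is solvable in $O(\binom{m}{p}2^pmnp)$ time. We give a short proof that uses only elementary linear algebra. An optimal solution is found by solving square linear systems with 0-1 right hand sides and reading off signs. The proof needs no parametric programming, no hyperplane arrangement and no perturbation, and it gives the bound $O(\binom{m}{p}2^pmn)$. A variant with a tie-breaking rule gives $O(\binom{m}{p}2^ppn)$.
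\end{abstract}

\section{Introduction}

Given a real $m\times n$ matrix $Q$, row vectors $c\in R^m$ and $d\in R^n$, and a constant $c_0$, the \emph{bipartite unconstrained 0-1 quadratic programming problem} (BQP01) is to
\begin{align*}
&\mbox{Maximize } f(x,y)=x^TQy+cx+dy+c_0\\
&\mbox{Subject to } x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
Exchanging $x$ and $y$ if necessary, we take $m\le n$. Running times count arithmetic operations and comparisons.

The problem is NP-hard in general. Punnen, Sripratak and Karapetyan~\cite{psk} showed that it can be solved in $O(\binom{m}{p}2^pmnp)$ time when $Q$ has rank $p$ and is given in factored form, with $c$ and $d$ arbitrary. They study a multiparametric linear program, count the extreme points of the characteristic regions of its dual feasible bases, and apply convexity on each region. Dual degeneracy is removed by perturbing $c$. Lendl, \'Custi\'c and Punnen~\cite{lcp} extended this method to problems in which $y$ is constrained.

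A second approach uses zonotopes or, dually, hyperplane arrangements. Allemand, Fukuda, Liebling and Steiner~\cite{afls} applied it to convex quadratic maximization of fixed rank, and Hlad\'ik, \v{C}ern\'y and Rada~\cite{hcr} to arbitrary quadratic objectives of fixed rank over a box. See also Harary~\cite{har}. The simplest earlier proof for BQP01 known to us is that of Del Pia~\cite{dp}, who obtains the candidate solutions from the cells of a single arrangement. Its main work lies in constructing that arrangement, which may be degenerate, by an algorithm such as that of Edelsbrunner, O'Rourke and Seidel~\cite{eos}. Candidates can also be generated locally from small sets of rows, as Karystinos and Liavas~\cite{kl} do for quadratic forms. Ties must then be resolved wherever too many hyperplanes meet.

In this paper we prove the theorem of~\cite{psk} without constructing an arrangement and without a separate treatment of degeneracy. As in the arrangement proofs, we start from the fact that some optimal $x$ records the positive entries of a vector $z$ in a known subspace of small dimension. After scaling, $z_i\ge 1$ where $x_i=1$ and $z_i\le 0$ where $x_i=0$. \emph{Every} solution of these inequalities determines $x$, including those on the boundary. We may therefore pass to a vertex, and the vertices are easy to list.

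The device of imposing a unit margin and passing to a vertex comes from threshold logic, where Muroga, Toda and Takasu~\cite{mtt} used it to bound the weights of threshold functions. The outer loop of our algorithm, over bases and 0-1 vectors, has the same form as that of~\cite{psk}. Our contribution is to observe that the device yields the whole theorem in a few lines. The proof is complete at the end of Section~\ref{main} and relies on none of the cited results. Section~\ref{fewer} is an optional sharpening.

\section{An equivalent formulation}

For a real vector $z$, let $[z]$ be the 0-1 vector whose $i$th entry is $1$ if $z_i>0$ and $0$ otherwise. It maximizes $x^Tz$ over all 0-1 vectors $x$. Now
\begin{equation}\label{split}
f(x,y)=x^T(Qy+c^T)+dy+c_0=y^T(Q^Tx+d^T)+cx+c_0.
\end{equation}
Hence $[Qy+c^T]$ is a best choice of $x$ when $y$ is fixed, and
\[
y(x)=[Q^Tx+d^T]
\]
is a best choice of $y$ when $x$ is fixed. So BQP01 amounts to maximizing $f(x,y(x))$ over $x\in\{0,1\}^m$, and we call any maximizer $x$ \emph{optimal}. Replacing $x^*$ by $[Qy^*+c^T]$ in an optimal solution $(x^*,y^*)$ does not decrease $f$. This gives

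\begin{remark}\label{best}
There is a $y^*\in\{0,1\}^n$ such that $[Qy^*+c^T]$ is optimal.
\end{remark}

\section{Fixed rank cost matrix}

Let $p$ be the rank of $Q$. If $p=0$, then $([c^T],[d^T])$ solves the problem, so let $p\ge1$. Write $Q=AB$, where $A$ is $m\times p$ and $B$ is $p\times n$.

For an $m\times r$ matrix $W$ of rank $r\ge 1$, let $W_i$ denote its $i$th row and $W_S$ the submatrix formed by the rows in a set $S$. We write $t_S$ similarly for a vector $t$. A \emph{basis} of $W$ is a set $S$ of $r$ row indices for which $W_S$ is nonsingular. We need only the textbook fact that a nonempty polyhedron containing no line has a vertex, and we include its proof.

\begin{lemma}\label{vertex}
Let $W$ be an $m\times r$ matrix of rank $r$ and let $t\in R^m$. Consider a system of $m$ inequalities, the $i$th of which is either $W_iu\ge t_i$ or $W_iu\le t_i$. If the system has a solution, then $W_S^{-1}t_S$ is a solution for some basis $S$ of $W$.
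\end{lemma}

\begin{proof}
Choose a solution $u$ for which $T=\{i:W_iu=t_i\}$ is as large as possible. It suffices to show that $T$ contains a basis. If it does not, there is a $v\ne0$ with $W_iv=0$ for all $i\in T$. Since $W$ has rank $r$, we have $W_kv\neq0$ for some $k\notin T$. Hence there is a real $\theta$ for which an inequality outside $T$ is tight at $u+\theta v$. Take such a $\theta$ of least absolute value. A strict inequality must become tight before it fails, so $u+\theta v$ is still a solution. The inequalities in $T$ also remain tight, contradicting the choice of $u$.
\end{proof}

\subsection{The algorithm}\label{main}

Let $W=A$ if $c^T$ lies in the column space of $A$. Otherwise, obtain $W$ by appending the column $c^T$ to $A$. Then $W$ has $r\in\{p,p+1\}$ linearly independent columns, and its column space contains $Qy+c^T$ for every $y$.

\begin{theorem}\label{cand}
One of the vectors $[WW_S^{-1}\tau]$, where $S$ is a basis of $W$ and $\tau\in\{0,1\}^r$, is optimal.
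\end{theorem}

\begin{proof}
By Remark~\ref{best}, there is an optimal vector of the form $x=[Wu^*]$. Consider the system
\begin{equation}\label{margin}
W_iu\ge 1\ \mbox{ if } x_i=1,\qquad W_iu\le 0\ \mbox{ if } x_i=0.
\end{equation}
A sufficiently large positive multiple of $u^*$ is a solution. The right hand side of the system is $x$ itself, so by Lemma~\ref{vertex} it has a solution $u=W_S^{-1}x_S$ for some basis $S$. Every solution $u$ of \eqref{margin} satisfies $[Wu]=x$. Thus $x=[WW_S^{-1}\tau]$ with $\tau=x_S$.
\end{proof}

Any number of the inequalities \eqref{margin} may be tight at $W_S^{-1}x_S$. A tight inequality gives $W_iu=x_i$, which already has the correct sign. This is why degeneracy plays no part.

Every pair $(x,y(x))$ is feasible, so Theorem~\ref{cand} shows that the following algorithm solves BQP01.

\medskip
\begin{tabular}{lp{12.5cm}}
\textbf{Step 1:} & Compute $A$, $B$ and $W$ by Gaussian elimination.\\
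\textbf{Step 2:} & For each basis $S$ of $W$ and each $\tau\in\{0,1\}^r$, compute $x=[WW_S^{-1}\tau]$ and $f(x,y(x))$.\\
\textbf{Step 3:} & Return a pair $(x,y(x))$ of largest value among those found.
\end{tabular}
\medskip

Step 1 takes $O(mnp)$ time. In Step 2, testing each of the $\binom{m}{r}$ sets $S$ and inverting $W_S$ takes $O(r^3)$ time. For each $\tau$ we compute $x$ in $O(mr)$ time. We then compute $Q^Tx=B^T(A^Tx)$ in $O(pn)$ time, and obtain $y(x)$ and $f(x,y(x))$ from \eqref{split}. Since $r^2=O(2^r)$, Step 2 takes $O(\binom{m}{r}2^rrn)$ time in all. Finally, $r\binom{m}{r}$ equals $p\binom{m}{p}$ or $(m-p)\binom{m}{p}$, and so is at most $m\binom{m}{p}$. The cost of Step 1 is absorbed because $p\le 2^p$. We have proved

\begin{theorem}\label{time}
If $Q$ has rank $p$, then for arbitrary $c$, $d$ and $c_0$ the problem BQP01 is solvable in $O(\binom{m}{p}2^pmn)$ time.
\end{theorem}

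This implies the bound of~\cite{psk}, and the implied constant does not depend on $p$. In particular, the time is polynomial for fixed $p$ and quasi-polynomial for $p=O(\log n)$. For rational data, each number that occurs comes from Gaussian elimination and a bounded number of matrix products and sums, so it has polynomial encoding length.

\subsection{A smaller set of candidates}\label{fewer}

The algorithm of~\cite{psk} examines at most $\binom{m}{p}2^p$ vectors $x$, whereas ours may examine $\binom{m}{p+1}2^{p+1}$. Lemma~\ref{vertex} also gives the smaller count, if we use a small margin instead of scaling. For a basis $S$ of $A$ and $\tau\in\{0,1\}^p$, put
\[
g=c^T-AA_S^{-1}(c^T)_S,\qquad h=AA_S^{-1}\tau.
\]
Define $x(S,\tau)\in\{0,1\}^m$ by the usual lexicographic rule: its $i$th entry is $1$ exactly when $g_i>0$, or $g_i=0$ and $h_i>0$.

\begin{theorem}\label{sharp}
One of the at most $\binom{m}{p}2^p$ vectors $x(S,\tau)$ is optimal. Consequently, BQP01 is solvable in $O(\binom{m}{p}2^ppn)$ time.
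\end{theorem}

\begin{proof}
By Remark~\ref{best}, there is an optimal vector $x=[z]$ with $z=Au^*+c^T$. Choose $\epsilon>0$ smaller than every positive entry of $z$, and so small that $x(S,\tau)=[g+\epsilon h]$ for each of the finitely many pairs $(S,\tau)$. Then $u^*$ solves
\[
A_iu\ge\epsilon-c_i\ \mbox{ if } x_i=1,\qquad A_iu\le -c_i\ \mbox{ if } x_i=0.
\]
By Lemma~\ref{vertex}, so does $u=A_S^{-1}(\epsilon x-c^T)_S$ for some basis $S$ of $A$. With $\tau=x_S$, we get
\[
x=[Au+c^T]=[g+\epsilon h]=x(S,\tau).
\]
The number $\epsilon$ is never computed. As before, each set $S$ costs $O(p^3)$ time and each candidate costs $O(pn)$ time. The $O(mnp)$ cost of factoring $Q$ is absorbed because $\binom{m}{p}2^p\ge m$.
\end{proof}

The entries of $g$ are, up to sign, the reduced costs used in~\cite{psk}. When $g_i\ne0$ for all $i\notin S$, the vectors $x(S,\tau)$ are exactly the candidates generated there for the basis $S$.

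\section{Conclusion}

We have derived the polynomial solvability of BQP01 for a cost matrix of fixed rank from the existence of a vertex of a single polyhedron. The argument covers degenerate and nondegenerate instances alike. It improves the original time bound by a factor of $p$, or by a factor of $m$ with the rule of Section~\ref{fewer}. We claim no advantage in speed over the algorithms based on arrangements. The candidates depend only on $A$ and $c$. Hence Theorem~\ref{cand} and the first assertion of Theorem~\ref{sharp} remain valid when $y$ ranges over any nonempty finite set and $y(x)$ is a best response in that set, which is the setting of~\cite{lcp}.

\end{document}
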